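# Pointwise multipliers and optimality conditions for quasilinear ferromagnetic shielding with smooth data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We sharpen the optimality system of Caselli, Hensel, and Yousept for the control of a quasilinear variational inequality with the constraint $|\operatorname{curl}A|\le d$. We assume a $C^2$ domain with connected boundary, a positive $C^2$ threshold, and a reluctivity that is Lipschitz in space. First, the induction is shown to belong to $H^1$, and the constraint to have a unique integrable scalar multiplier. This multiplier lies in $L^p$ for some $p>1$. For convex domains and constant thresholds, it inherits every finite integrability exponent of a solenoidal current. Next, for continuously differentiable constitutive laws, every locally optimal control is shown to satisfy a system with the curvature term and the pointwise sign conditions of strong stationarity. No assumption on the active set is made, and the adjoint equation holds as an $L^1$-limit. Finally, for convex domains with constant threshold and reluctivity, the system characterizes the unique global minimizer.

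**Key words.** curl constraints, ferromagnetic shielding, Lagrange multipliers, regularity, strong stationarity

**MSC codes.** 35J87, 47J20, 49K21

## 1. Introduction

A magnetic shield keeps the induction below a prescribed level. Caselli, Hensel, and Yousept [7] model the static case on a bounded Lipschitz domain $\Omega\subset\mathbb R^3$ with connected boundary. With $K=\{v\in H_0(\operatorname{curl}):|\operatorname{curl}v|\le d\text{ a.e.}\}$, they seek $(A,\phi)\in K\times H_0^1(\Omega)$ such that $\operatorname{div}A=0$ and

$$
\int_\Omega\nu(\cdot,|\operatorname{curl}A|)\operatorname{curl}A\cdot\operatorname{curl}(v-A)+\int_\Omega\nabla\phi\cdot v\ge\int_\Omega J\cdot(v-A)\quad\forall v\in K.\tag{VI}
$$

Here $J$ is the current and $\nu$ the reluctivity. Write $A=G(J)$. Given $B_{\rm d}\in L^2$ and $\lambda>0$, the control problem is

$$
\min_{J\in L^2}\ \mathcal J(J):=\tfrac12\|\operatorname{curl}G(J)-B_{\rm d}\|^2+\tfrac\lambda2\|J\|^2.\tag{P}
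$$

The paper [7] proves well-posedness, constructs a vector-valued dual multiplier $m$, and studies the integrability of $\operatorname{curl}m$. Its final theorem [7, Theorem 5.6] is an optimality system. Let $B$ be the optimal induction and $D$ the derivative of $s\mapsto\nu(\cdot,|s|)s$ at $B$. That theorem gives $J=-Q/\lambda$ and an adjoint multiplier $n$ such that $q=\operatorname{curl}Q$ satisfies

$$
\int_\Omega(Dq+\operatorname{curl}n-B+B_{\rm d})\cdot\operatorname{curl}v=0\quad\forall v\in H_0(\operatorname{curl}),\qquad\int_\Omega\operatorname{curl}n\cdot q\ge0.\tag{1.1}
$$

It also splits $\operatorname{curl}n=\sigma_++\sigma_-$ into two weak limits of regularized quantities, with one homogeneous integral identity for $\sigma_+$. These relations do not confine the adjoint multiplier to the active set.

Our main result, Theorem 5.2, supplies this information when the data are smooth (Assumptions 1.2 and 1.3). At every local minimizer there are a function $\mu$, bounded functions $\theta_k$, and curl-free fields $z_k$ with

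$$
\begin{gathered}
\operatorname{curl}\big((\nu(\cdot,|B|)+\mu)B\big)=J,\qquad\mu\ge0,\qquad\mu(d-|B|)=0,\\
(D+\mu I)q+\theta_kB+z_k\to B-B_{\rm d}\quad\text{in }L^1,\\
B\cdot q=0\ \text{ on }\{\mu>0\},\qquad B\cdot q\le0\ \text{ on }\{|B|=d\},\\
\theta_k=0\ \text{ on }\{|B|<d-1/k\},\qquad\theta_k\le0\ \text{ on }\{\mu=0\}.
\end{gathered}
$$

This is the sign pattern of strong stationarity. The main difficulty lies in the first line. Theorem 3.2 shows that $\mu$ exists, is unique, and depends weakly continuously on $J$. It also gives $L^p$ bounds for $\mu$ and $B,\operatorname{curl}m\in H^1$.

We then prove two converse statements. If $\Omega$ is convex and $d,\nu$ are constant, the conditions of Theorem 5.2 are sufficient for global optimality (Theorem 5.6). Under a density condition, they imply that all directional derivatives of $\mathcal J$ exist and are nonnegative (Proposition 5.5). We verify that condition only in two special cases. For the rough data admitted in [7], we obtain only the elementary refinement in Lemma 5.1.

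Multipliers for derivative constraints have mostly been studied for $|\nabla u|\le d$. Brezis [5] found a unique bounded multiplier for the torsion problem. De Pascale, Evans, and Pratelli [10] proved $L^p$ bounds on convex domains, and Azevedo and Santos [4] treated thresholds with $\Delta d^2\le0$. For the curl constraint, the general existence theorems [17, Theorem 5] and [3] give a multiplier in $(L^\infty)^*$. Our estimates adapt the testing procedure of Brezis and Stampacchia [6] and the use of powers of the penalty as weights, as in [10]. Global bounds for the $p$-curl system on convex domains appear in [19]. Our uniqueness proof uses the renormalization method of DiPerna and Lions [11].

Strong stationarity goes back to Mignot and Puel [15, 16], whose use of a dense set of control directions we follow. The curvature term $\mu I$ is familiar from static plasticity with hardening [8, 13], where an $L^2$ multiplier is available. Abstract nonpolyhedric problems are studied in [14, 18], and [14] also considers gradient constraints. Theorem 5.6 is a counterpart of a result of Christof and Wachsmuth on subharmonic obstacles [9, section 5].

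### 1.1. Preliminaries

Unmarked integrals are over $\Omega$. We write $\|\cdot\|_p$ for the $L^p$ norm and $\|\cdot\|=\|\cdot\|_2$. Set

$$
X=H_0(\operatorname{curl})\cap H(\operatorname{div}{=}0),\qquad V=\operatorname{curl}X=\operatorname{curl}H_0(\operatorname{curl}),\qquad\mathcal K=\{\psi\in V:|\psi|\le d\}.
$$

On $X$ one has $\|v\|\le C\|\operatorname{curl}v\|$. The space $V\subset H_0(\operatorname{div}{=}0)$ is closed in $L^2$, and $V^\perp$ consists of the curl-free fields. The first assumption, taken from [7], is always in force.

**Assumption 1.1.** The threshold $d\in L^2$ is nonnegative, and $\nu$ is a Carathéodory function. There are constants $0<\underline\nu\le\overline\nu$ such that, for a.e. $x$, all difference quotients of $r\mapsto\nu(x,r)r$ lie in $[\underline\nu,\overline\nu]$.

Then $F(x,s)=\nu(x,|s|)s$ is strongly monotone in $s$ with constant $\underline\nu$ and Lipschitz in $s$ with some constant $L$ [7, (1.9)]. We abbreviate $F(\cdot,B(\cdot))$ to $F(B)$. For $H\in L^2$, let $B=S(H)\in\mathcal K$ solve

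$$
\int(F(B)-H)\cdot(\psi-B)\ge0\quad\forall\psi\in\mathcal K.
$$

The map $S$ is Lipschitz in $L^2$ with constant $1/\underline\nu$. Let $J_{\rm sol}$ be the orthogonal projection of $J$ onto $H(\operatorname{div}{=}0)$. Define $H_J\in V$ by $\int H_J\cdot\operatorname{curl}v=\int J_{\rm sol}\cdot v$ for all $v\in H_0(\operatorname{curl})$. By [7, Theorem 3.1], the induction and the dual multiplier $m\in X$ are given by

$$
B=\operatorname{curl}G(J)=S(H_J),\qquad\operatorname{curl}m=P_V(H_J-F(B)),
$$

where $P_V$ is the orthogonal projection onto $V$. For $h\in H(\operatorname{curl})$, it follows that $\operatorname{curl}G(J+\operatorname{curl}h)=S(H_J+h)$.

**Assumption 1.2.** The domain is of class $C^2$, $d\in C^2(\overline\Omega)$ with $d_0:=\min d>0$, and $|\nu(x,r)-\nu(y,r)|\le C|x-y|$ for all $x,y,r$.

**Assumption 1.3.** For a.e. $x$, the map $F(x,\cdot)$ is continuously differentiable.

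Assumption 1.3 is among the hypotheses of [7, Theorem 5.6], whereas Assumption 1.2 is additional. On a $C^2$ domain, let $N$ be the outer normal and $\mathrm{II}$ the second fundamental form, taken nonnegative for convex domains. We use three known facts.

**(F1)** The spaces $X$ and $H(\operatorname{curl})\cap H_0(\operatorname{div})$ embed into $H^1$ [1, Theorems 2.9 and 2.12]. Fields in $L^4$ with divergence and curl in $L^4$ and zero tangential trace embed continuously into $W^{1,4}$ [2]. Hence $\|v\|_\infty\le C\|\operatorname{curl}v\|_4$ for $v\in X$.

**(F2)** If $u,v\in H^1$ have zero normal trace and $\operatorname{div}v=0$, then polarization of [12, Theorem 3.1.1.1] gives

$$
\int\operatorname{curl}u\cdot\operatorname{curl}v=\int\nabla u:\nabla v+\int_{\partial\Omega}\mathrm{II}(u,v).
$$

**(F3)** For $b\in H^1_{\rm loc}$ and $\eta\in L^2_{\rm loc}$, put $b\cdot\nabla\eta=\operatorname{div}(\eta b)-\eta\operatorname{div}b$. Then $b\cdot\nabla\eta_\varepsilon-(b\cdot\nabla\eta)_\varepsilon\to0$ in $L^1_{\rm loc}$, where the subscript denotes mollification [11, Lemma II.1].

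Finally, with $k_{\min}$ the smallest principal curvature of $\partial\Omega$, set

$$
\kappa=\max\Big\{0,\ \sup_\Omega\frac{\Delta d^2}{2d^2},\ \sup_{\partial\Omega}\Big(\frac{\max(-\partial_Nd,0)}{d}-k_{\min}\Big)\Big\}.
$$

In particular, $\kappa=0$ if $\Omega$ is convex and $d$ is constant.

## 2. Regularization of (VI)

Assumption 1.2 holds in this section and the next. Let $J\in H(\operatorname{div}{=}0)$, $\gamma\ge1$, and $\beta_\gamma(r)=\gamma\min(r^+,1)$. We seek $A_\gamma\in X$ such that $B_\gamma=\operatorname{curl}A_\gamma$ and $\mu_\gamma=\beta_\gamma(|B_\gamma|^2-d^2)$ satisfy

$$
\int(F(B_\gamma)+\mu_\gamma B_\gamma)\cdot\operatorname{curl}v=\int J\cdot v\quad\forall v\in H_0(\operatorname{curl}).\tag{2.1}
$$

**Lemma 2.1.** *Problem (2.1) has a unique solution, and $B_\gamma\in H^1$. Moreover, $\mu_\gamma^p$ and $\mu_\gamma^pB_\gamma$ belong to $H^1$ for every $p\ge1$.*

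*Proof.* Let $\Gamma$ be either $F$ or $F_\gamma(x,s)=F(x,s)+\beta_\gamma(|s|^2-d(x)^2)s$. In both cases $\Gamma(x,s)$ is a bounded multiple of $s$, it is Lipschitz and strongly monotone in $s$, and $|\Gamma(x,s)-\Gamma(y,s)|\le C_\Gamma|x-y||s|$. In particular, (2.1) is uniquely solvable.

For $u\in V\cap H^1$, difference quotients show that $\Gamma(u)\in H^1$, with

$$
|\nabla\Gamma(u)|\le C_\Gamma(|u|+|\nabla u|),\qquad\nabla\Gamma(u):\nabla u\ge\underline\nu|\nabla u|^2-C_\Gamma|u||\nabla u|.
$$

The normal trace of $\Gamma(u)$ vanishes. Thus (F2) and the trace estimate $\|u\|_{L^2(\partial\Omega)}^2\le\varepsilon\|\nabla u\|^2+C_\varepsilon\|u\|^2$ give

$$
\int\operatorname{curl}\Gamma(u)\cdot\operatorname{curl}u\ge\tfrac12\underline\nu\|\nabla u\|^2-C_\Gamma\|u\|^2.\tag{2.2}
$$

The embedding $X\subset L^2$ is compact, so $X$ has a basis of eigenfields of $\operatorname{curl}\operatorname{curl}$. Let $A^k$ be the corresponding Galerkin solutions and $B^k=\operatorname{curl}A^k$. Strong monotonicity gives $B^k\to B_\gamma$ in $L^2$. The field $\operatorname{curl}B^k$ lies in the Galerkin space, and $B^k\in H^1$ by (F1). Testing with this field yields

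$$
\int\operatorname{curl}F_\gamma(B^k)\cdot\operatorname{curl}B^k=\int J\cdot\operatorname{curl}B^k.
$$

By (2.2), the $B^k$ are bounded in $H^1$, so $B_\gamma\in H^1$. Finally, $\mu_\gamma^p$ is a bounded Lipschitz function of $(x,B_\gamma)$ whose gradient vanishes where $|B_\gamma|^2>d^2+1$. This gives the last assertion. ∎

**Lemma 2.2.** *There is a constant $C_\Omega$ depending only on $\Omega$ such that, with $\kappa_*=C_\Omega\kappa$, $B=B_\gamma$, and $w=\mu_\gamma^p$, $p\ge1$,*

$$
\int w|\nabla B|^2\le\int\operatorname{curl}(wB)\cdot\operatorname{curl}B+\kappa_*\int\big(|B||\operatorname{curl}(wB)|+w|B||\nabla B|+w|B|^2\big).\tag{2.3}
$$

*Proof.* We have $\nabla(wB):\nabla B=w|\nabla B|^2+\frac12\nabla w\cdot\nabla|B|^2$. Since $w$ is a nondecreasing Lipschitz function of $|B|^2-d^2$, the last term is at least $\frac12\nabla w\cdot\nabla d^2$. Now (F2) and an integration by parts give

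$$
\int\operatorname{curl}(wB)\cdot\operatorname{curl}B\ge\int w|\nabla B|^2-\frac12\int w\,\Delta d^2+\int_{\partial\Omega}w\big(\mathrm{II}(B,B)+d\,\partial_Nd\big).
$$

Where $w>0$ we have $|B|\ge d$, both in $\Omega$ and for the traces. The last two terms are therefore bounded below by $-\kappa(\int w|B|^2+\int_{\partial\Omega}w|B|^2)$.

To estimate the boundary integral, extend $N$ to a field $\xi\in C^1(\overline\Omega)$ and put $u=wB$. The $W^{1,1}$ field $(u\cdot B)\xi-(u\cdot\xi)B$ has normal trace $w|B|^2$ and divergence

$$
(\xi\times B)\cdot\operatorname{curl}u+u\cdot(\xi\cdot\nabla)B+(u\cdot B)\operatorname{div}\xi-u\cdot(B\cdot\nabla)\xi.
$$

The divergence theorem completes the proof. ∎

**Lemma 2.3.** *There is $p_0\in(1,\infty]$, depending only on $\Omega$ and $d$ and infinite if $\kappa=0$, with the following property. For $p\in(1,p_0)$ and $R>0$, there are $C$ and $\gamma_0$ such that*

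$$
\|B_\gamma\|_{H^1}+\|\operatorname{curl}(\mu_\gamma B_\gamma)\|+\int\mu_\gamma^p\big(1+|B_\gamma|^2+|\nabla B_\gamma|^2\big)\le C\tag{2.4}
$$

*whenever $\gamma\ge\gamma_0$ and $\|J\|_{\max(2,p)}\le R$. These constants can be chosen uniformly for thresholds in a $C^2$-neighborhood of $d$.*

*Proof.* We omit the index $\gamma$. Put $Y=|B|+|\nabla B|$ and

$$
j=\operatorname{curl}(\mu B)=J-\operatorname{curl}F(B),\qquad\text{so that}\quad|j|\le|J|+CY.
$$

*Step 1 (the $H^1$ bound).* Testing (2.1) with $A$ gives $\|B\|^2+\int\mu|B|^2\le C\|J\|^2$. Adding (2.2) for $\Gamma=F$ and (2.3) for $p=1$ gives

$$
\tfrac12\underline\nu\|\nabla B\|^2+\int\mu|\nabla B|^2\le\int J\cdot\operatorname{curl}B+C\int\big(|B|^2+|B||j|+\mu|B||\nabla B|+\mu|B|^2\big).
$$

By Young's inequality, $\|B\|_{H^1}+\|j\|\le C\|J\|$.

On $E=\{|B|^2>d^2+1\}$ we have $\mu=\gamma$, so $|E|\le C\|J\|^2/\gamma$. Hence $\|B\chi_E\|_4\le|E|^{1/12}\|B\|_6\le1$ for $\gamma\ge\gamma_0$, and then $\|B\|_4\le\|d+1\|_4+1$. By (F1), $\|A\|_\infty\le\Lambda d_0$ with $\Lambda$ depending only on $\Omega$ and $d$. In particular, $|A|\le\Lambda|B|$ on $\{\mu>0\}$.

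*Step 2 (two weighted inequalities).* Introduce the finite quantities

$$
a^2=\int\mu^p|B|^2,\quad b^2=\int\mu^p|\nabla B|^2,\quad c^2=\int\mu^p|\operatorname{curl}B|^2,\quad\rho=\int\mu^{p-1}|j|Y.
$$

The chain rule gives

$$
\operatorname{curl}(\mu^pB)=p\mu^{p-1}j-(p-1)\mu^p\operatorname{curl}B.\tag{2.5}
$$

Inserting this into (2.3), we find $b^2+(p-1)c^2\le C\rho+\kappa_*((p-1)ac+ab+a^2)$. Consequently,

$$
b^2+(p-1)c^2\le C\rho+(2\kappa_*+p\kappa_*^2)a^2.\tag{2.6}
$$

On the other hand, $A\in H_0(\operatorname{curl})$ and (2.5) give

$$
a^2=\int\operatorname{curl}(\mu^pB)\cdot A\le\Lambda p\rho+\Lambda(p-1)ac,
$$

so that

$$
a^2\le2\Lambda p\rho+\Lambda^2(p-1)^2c^2.\tag{2.7}
$$

Define

$$
p_0=\sup\{p>1:\ \Lambda^2(p-1)(2\kappa_*+p\kappa_*^2)<1\}.
$$

For $p<p_0$, (2.6) and (2.7) imply $a^2+b^2\le C\rho$.

*Step 3 (absorption).* We have $\mu^{p-1}Y^2\le\varepsilon\mu^pY^2+C_\varepsilon Y^2$. On $\{\mu<1\}$ we use $\mu^{p-1}|J|Y\le|J|Y$, and on $\{\mu\ge1\}$ we use

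$$
\mu^{p-1}|J|Y\le\varepsilon\mu^pY^2+C_\varepsilon\mu^{p-2}|J|^2\le\varepsilon\mu^p(Y^2+1)+C'_\varepsilon|J|^{\max(2,p)}.
$$

Since $d_0^2\int\mu^p\le a^2$, Step 1 yields $\rho\le C\varepsilon(a^2+b^2)+C_{\varepsilon,R}$. A small $\varepsilon$ proves (2.4).

The numbers $\Lambda$ and $\kappa_*$ depend continuously on $d\in C^2$, and the other constants are locally bounded. This gives the asserted uniformity. ∎

## 3. Well-posedness and regularity of the pointwise multiplier

We consider pairs $(B,\mu)\in\mathcal K\times L^1$ with

$$
\mu\ge0,\qquad\mu(d-|B|)=0,\qquad\int(F(B)+\mu B-H_J)\cdot\psi=0\quad\forall\psi\in V\cap L^\infty.\tag{M}
$$

Any such pair has $B=S(H_J)$, because $\mu B\cdot(\psi-B)\le0$ for $\psi\in\mathcal K$. The same is true with any $H\in L^2$ in place of $H_J$. We shall use the identity

$$
(\mu_1B_1-\mu_2B_2)\cdot(B_1-B_2)=\tfrac12(\mu_1+\mu_2)|B_1-B_2|^2+\tfrac12(\mu_1-\mu_2)(|B_1|^2-|B_2|^2).\tag{3.1}
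$$

**Lemma 3.1.** *Let $A\in X$ and $B=\operatorname{curl}A\in H^1\cap L^\infty$. If $\eta\in L^\infty$ and $\eta B\in H(\operatorname{curl})$, then*

$$
\int|\eta||B|^2\le\|A\|_\infty\|\operatorname{curl}(\eta B)\|_1.
$$

*Proof.* Applying (F3) to the fields $B\times e_i$ shows that $\nabla\eta_\varepsilon\times B\to\operatorname{curl}(\eta B)-\eta\operatorname{curl}B$ in $L^1_{\rm loc}$. For $\zeta(r)=(r^2+\delta^2)^{1/2}$, we can therefore pass to the limit in the chain rule:

$$
\operatorname{curl}(\zeta(\eta)B)=\zeta'(\eta)\operatorname{curl}(\eta B)+(\zeta(\eta)-\eta\zeta'(\eta))\operatorname{curl}B\in L^2.
$$

Since $|\zeta'|\le1$ and $|\zeta(r)-r\zeta'(r)|\le\delta$,

$$
\int\zeta(\eta)|B|^2=\int\operatorname{curl}(\zeta(\eta)B)\cdot A\le\|A\|_\infty\big(\|\operatorname{curl}(\eta B)\|_1+\delta\|\operatorname{curl}B\|_1\big).
$$

Let $\delta\to0$. ∎

**Theorem 3.2.** *Let Assumptions 1.1 and 1.2 hold, let $J\in H(\operatorname{div}{=}0)$, and put $B=\operatorname{curl}G(J)$.*

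(i) *Exactly one $\mu=\mu(J)\in L^1$ satisfies (M).*

(ii) *The fields $B$ and $\operatorname{curl}m$ belong to $H^1$. If $1<p<p_0$ and $J\in L^p$, then $\mu\in L^p$.*

(iii) *If $J_k\rightharpoonup J$ in $H(\operatorname{div}{=}0)$, then $\mu(J_k)\rightharpoonup\mu(J)$ in $L^1$.*

(iv) *If $\kappa=0$ and $\nu(x,d(x))$ is independent of $x$, then*

$$
\|J\|^2\ge\|\operatorname{curl}F(B)\|^2+\|\operatorname{curl}(\mu B)\|^2.\tag{3.2}
$$

*Remark 3.3.* For $\kappa=0$ and $2\le p<\infty$, the exponent in (ii) cannot be raised. Take a ball, $\nu=d=1$, and cylindrical coordinates $(r,\vartheta,z)$. Let $B=b(r,z)e_\vartheta$ be smooth and compactly supported off the axis, with $0\le b\le1$ and $b=1$ on an open set. Let $\eta(r,z)\ge0$ be a nonzero smooth function supported in that set, and let $k(\vartheta)\ge0$ lie in $L^p$ but in no $L^s$ with $s>p$. Then $\mu=\eta k$ is the multiplier for $J=\operatorname{curl}B+k\operatorname{curl}(\eta B)\in L^p$.

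*Proof of Theorem 3.2.* Fix $p\in(1,\min(p_0,2))$.

*Step 1 (limiting process).* Let $\gamma_k\to\infty$, $J_k\rightharpoonup J$ in $H(\operatorname{div}{=}0)$, and $d_k\to d$ in $C^2$. Let $(B_k,\mu_k)$ solve (2.1) for these data, and put $j_k=\operatorname{curl}(\mu_kB_k)$. By (2.4), a subsequence satisfies $B_k\rightharpoonup\widetilde B$ in $H^1$ and $\mu_k\rightharpoonup\mu\ge0$ in $L^p$. From $\int\mu_k/\gamma_k\to0$ we get $\widetilde B\in\mathcal K$.

On $E_k=\{|B_k|^2>d_k^2+1\}$ we have $\mu_k=\gamma_k$, so $\int_{E_k}\mu_k(1+|B_k|^2)\le C\gamma_k^{1-p}$. Outside $E_k$, the differences $B_k-\widetilde B$ are uniformly bounded and tend to zero in measure. Hölder's inequality therefore gives

$$
\int\mu_k|B_k-\widetilde B|^2\to0.
$$

It follows that $\mu_kB_k\rightharpoonup\mu\widetilde B$ in $L^1$ and that

$$
0\le\int\mu_k(|B_k|^2-d_k^2)\to\int\mu(|\widetilde B|^2-d^2).
$$

Thus $(\widetilde B,\mu)$ satisfies (M), and $\widetilde B=B$. Also, $j_k\rightharpoonup j:=J-\operatorname{curl}F(B)=\operatorname{curl}(\mu B)$ in $L^2$.

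*Step 2 (the limit does not depend on the sequences).* For $\ell\in\mathbb N$, put $\mu_{k,\ell}=\min(\mu_k,\ell)$. Almost everywhere, $\operatorname{curl}(\mu_{k,\ell}B_k)$ equals $j_k$ on $\{\mu_k<\ell\}$ and $\ell\operatorname{curl}B_k$ elsewhere. It is thus bounded in $L^2$ for fixed $\ell$. By (2.4),

$$
\|\mu_k-\mu_{k,\ell}\|_1+\|\operatorname{curl}(\mu_{k,\ell}B_k)-j_k\|_1\le\int_{\{\mu_k\ge\ell\}}\big(\mu_k+|j_k|+\ell|\operatorname{curl}B_k|\big)\le\varepsilon_\ell,
$$

where $\varepsilon_\ell=C(\ell^{1-p}+\ell^{-p/2})$. A weak* cluster point $\eta_\ell\in L^\infty$ of $(\mu_{k,\ell})_k$ consequently satisfies

$$
\eta_\ell B\in H(\operatorname{curl}),\qquad\|\mu-\eta_\ell\|_1+\|\operatorname{curl}(\eta_\ell B)-j\|_1\le\varepsilon_\ell.
$$

Let $\mu'$ and $\eta_\ell'$ arise from other sequences with the same limit data. The fields $B$ and $j$ are the same, so Lemma 3.1 gives $\int|\eta_\ell-\eta'_\ell||B|^2\le C\varepsilon_\ell$. Letting $\ell\to\infty$, we obtain $\int|\mu-\mu'||B|^2=0$. Both multipliers vanish off $\{|B|=d\}$, so they coincide. Denote the common limit by $\mu(J,d)$. The whole sequence in Step 1 converges weakly to it.

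*Step 3 (continuity and uniqueness).* Let $J_k\rightharpoonup J$, $d_k\to d$ in $C^2$, and $\eta\in L^\infty$. Choose $\gamma_k\ge k$ so large that the regularized multiplier for $(J_k,d_k)$ satisfies $|\int(\mu_k-\mu(J_k,d_k))\eta|\le1/k$. Step 2 then shows that

$$
\mu(J_k,d_k)\rightharpoonup\mu(J,d)\quad\text{in }L^1.\tag{3.3}
$$

Now let $\mu'\in L^1$ be any multiplier in (M). For $\eta\in C_c^\infty(\Omega)$ and small $t>0$, put $d_t^2=d^2+t\eta$. Let $B_t$ be the induction for $(J,d_t)$, and let $\mu_t=\mu(J,d_t)$. Test both systems with $B_t-B$. Monotonicity of $F$, (3.1), and complementarity give

$$
0\ge\int(\mu_t-\mu')(|B_t|^2-|B|^2)\ge\int(\mu_t-\mu')(d_t^2-d^2)=t\int(\mu_t-\mu')\eta.
$$

By (3.3), $\int(\mu(J,d)-\mu')\eta\le0$ for every $\eta$. This proves (i), and (iii) follows from (3.3).

*Step 4 (regularity).* Lemma 2.3 gives the assertions on $B$ and $\mu$ in (ii). Moreover, $\operatorname{curl}\operatorname{curl}m=j\in L^2$, so $\operatorname{curl}m\in H^1$ by (F1).

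For (iv), replace $\nu(x,r)$ by $\nu(x,\min(r,d(x)))$. This changes neither $B$ nor (M). It preserves Assumption 1.1. It also preserves Assumption 1.2, because $\nu(x,\cdot)$ is uniformly Lipschitz on $[d_0,\infty)$.

Let $\nu_*$ be the constant value of $\nu(x,d(x))$, and put $j_\gamma=\operatorname{curl}(\mu_\gamma B_\gamma)$. Then $j_\gamma=0$ a.e. on $\{\mu_\gamma=0\}$, while $\operatorname{curl}F(B_\gamma)=\nu_*\operatorname{curl}B_\gamma$ a.e. on $\{\mu_\gamma>0\}$. By (2.3) with $\kappa=0$,

$$
\int\operatorname{curl}F(B_\gamma)\cdot j_\gamma=\nu_*\int\operatorname{curl}B_\gamma\cdot j_\gamma\ge0.
$$

Hence $\|J\|^2\ge\|\operatorname{curl}F(B_\gamma)\|^2+\|j_\gamma\|^2$, and weak lower semicontinuity gives (3.2). ∎

## 4. Sensitivity

Let Assumptions 1.2 and 1.3 hold. Fix $J\in H(\operatorname{div}{=}0)$, with induction $B$ and multiplier $\mu$. For $h\in L^2$ and $t>0$, set

$$
\varphi_t(h)=\frac{S(H_J+th)-B}{t},\qquad T=\overline{\mathbb R_+(\mathcal K-B)}^{L^2},\qquad D=D_sF(\cdot,B).
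$$

These three definitions do not need Assumption 1.2. Every $\varphi\in T$ satisfies $B\cdot\varphi\le0$ on $\{|B|=d\}$. The map $F(x,\cdot)$ is the gradient of $U(x,s)=\int_0^{|s|}\nu(x,r)r\,dr$. Hence $D$ is symmetric, and $\underline\nu I\le D\le LI$.

With $M=D+\mu I$, introduce the Hilbert space

$$
W=\Big\{\varphi\in V:\int\mu|\varphi|^2<\infty\Big\},\qquad(\varphi,\psi)_M=\int M\varphi\cdot\psi,
$$

and two convex cones in it:

$$
\begin{aligned}
\mathcal T&=\{\varphi\in T\cap W:\ \mu B\cdot\varphi=0\text{ a.e.}\},\\
\mathcal C&=\{\psi\in V\cap L^\infty:\ \mu B\cdot\psi=0\text{ and }B\cdot\psi\le c\,(d-|B|)\text{ a.e. for some }c\ge0\}.
\end{aligned}
$$

The cone $\mathcal T$ is closed. For $h\in L^2$, define $\widehat h\in W$ by $(\widehat h,\psi)_M=\int h\cdot\psi$ for all $\psi\in W$. The subspace $\{\widehat h:h\in H(\operatorname{curl})\}$ has trivial orthogonal complement, so it is dense in $W$.

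**Lemma 4.1.** *Let $h\in H(\operatorname{curl})$ and $c_0=\min(\underline\nu/L,1/2)$. The quotients $\varphi_t=\varphi_t(h)$ are bounded in $W$. If $t_k\downarrow0$ and $\varphi_{t_k}\rightharpoonup\varphi$ in $W$, then $\varphi\in\mathcal T$ and*

$$
c_0\limsup_{k\to\infty}\|\varphi_{t_k}-\psi\|_M^2\le(\widehat h-\psi,\varphi-\psi)_M\quad\forall\psi\in\mathcal C.\tag{4.1}
$$

*At least one such cluster point also satisfies*

$$
\|\varphi\|_M^2\le\int h\cdot\varphi.\tag{4.2}
$$

*Proof.* Let $(B_t,\mu_t)$ solve (M) for the current $J+t\operatorname{curl}h$. Put $g=\frac12(d^2-|B|^2)$ and $g_t=\frac12(d^2-|B_t|^2)$. Then $\mu g=\mu_tg_t=0$ and

$$
B\cdot\varphi_t=\frac{g-g_t}{t}-\frac t2|\varphi_t|^2.\tag{4.3}
$$

The matrices $D_t=\int_0^1D_sF(\cdot,B+\tau t\varphi_t)\,d\tau$ satisfy $\underline\nu I\le D_t\le LI$ and tend to $D$ in measure. Subtracting the two systems gives

$$
\int D_t\varphi_t\cdot\psi+\frac1t\int(\mu_tB_t-\mu B)\cdot\psi=\int h\cdot\psi\quad\forall\psi\in V\cap L^\infty.\tag{4.4}
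$$

*Step 1 (boundedness).* Take $\psi=\varphi_t$. By (3.1),

$$
\int D_t\varphi_t\cdot\varphi_t+\frac12\int(\mu+\mu_t)|\varphi_t|^2+\frac1{t^2}\int(\mu_tg+\mu g_t)=\int h\cdot\varphi_t.\tag{4.5}
$$

All terms on the left are nonnegative, and hence bounded. By (4.3), $\int\mu|B\cdot\varphi_t|=O(t)$. Since $\varphi_t\in T$, every cluster point lies in $\mathcal T$.

*Step 2 (proof of (4.1)).* For $\psi\in\mathcal C$, we have

$$
t^{-1}(\mu_tB_t-\mu B)\cdot\psi\le\mu_t\varphi_t\cdot\psi+C\mu_tg/t.
$$

The integral of the last term is $O(t)$ by (4.5). Subtract (4.4) from (4.5) and use $\frac12|\varphi_t|^2-\varphi_t\cdot\psi\ge-\frac12|\psi|^2$. This gives

$$
\int D_t\varphi_t\cdot(\varphi_t-\psi)+\frac12\int\mu|\varphi_t|^2-\frac12\int\mu_t|\psi|^2\le\int h\cdot(\varphi_t-\psi)+O(t).
$$

By Theorem 3.2(iii), $\int\mu_t|\psi|^2\to\int\mu|\psi|^2$. Also, $D_t\psi\to D\psi$ in $L^2$. Rearranging, we obtain

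$$
\underline\nu\|\varphi_t-\psi\|^2+\frac12\int\mu|\varphi_t-\psi|^2\le(\widehat h-\psi,\varphi_t-\psi)_M+o(1),
$$

which implies (4.1).

*Step 3 (proof of (4.2)).* Put $\mathcal E(\psi)=\int(U(\cdot,\psi)-H_J\cdot\psi)$ and

$$
\Psi(t)=\max_{\psi\in\mathcal K}\Big\{t\int h\cdot(\psi-B)-\mathcal E(\psi)+\mathcal E(B)\Big\}\ge0.
$$

The maximum is attained at $B_t$. The convex function $\Psi$ has the continuous subgradient $\int h\cdot(B_t-B)$, so it is $C^1$. Therefore $y(t)=\Psi(t)/t^2$ satisfies

$$
ty'(t)=\frac2{t^2}\big(\mathcal E(B_t)-\mathcal E(B)\big)-\int h\cdot\varphi_t.
$$

We must have $\liminf_{t\downarrow0}ty'(t)\le0$, since otherwise $y(t)\to-\infty$ as $t\downarrow0$.

Set $\widetilde D_t=2\int_0^1(1-\tau)D_sF(\cdot,B+\tau t\varphi_t)\,d\tau$. Taylor's formula, (M), and (4.3) give

$$
\frac2{t^2}\big(\mathcal E(B_t)-\mathcal E(B)\big)=\int\widetilde D_t\varphi_t\cdot\varphi_t-\frac2t\int\mu B\cdot\varphi_t\ge\int(\widetilde D_t+\mu I)\varphi_t\cdot\varphi_t.
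$$

Choose $t_k\downarrow0$ with $\limsup t_ky'(t_k)\le0$ and $\varphi_{t_k}\rightharpoonup\varphi$ in $W$. The $\widetilde D_{t_k}$ are uniformly bounded and tend to $D$ in measure, so $\widetilde D_{t_k}^{1/2}\varphi_{t_k}\rightharpoonup D^{1/2}\varphi$ in $L^2$. Weak lower semicontinuity yields (4.2). ∎

**Corollary 4.2.** *Suppose that*

$$
\mathcal T\text{ is contained in the closure of }\mathcal C\text{ in }W.\tag{4.6}
$$

*Then $\varphi_t(h)\to\Pi\widehat h$ in $L^2$ for every $h\in L^2$, where $\Pi$ is the projection of $W$ onto $\mathcal T$. In particular, $G$ is directionally differentiable at $J$.*

*Proof.* Let $h\in H(\operatorname{curl})$, and let $\psi\in\mathcal C$ tend to $\Pi\widehat h$ in (4.1). The right side tends to $(\widehat h-\Pi\widehat h,\varphi-\Pi\widehat h)_M\le0$. Hence every weakly convergent sequence of quotients converges strongly to $\Pi\widehat h$. The maps $h\mapsto\varphi_t(h)$ are uniformly Lipschitz in $L^2$, so the claim extends to all $h$. ∎

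Condition (4.6) holds if $\mu=0$, because then $\mathcal K-B\subset\mathcal C$. It can also hold with a nonzero multiplier and an irregular active set.

*Example 4.3.* Let $\Omega$ be the solid torus generated by a smooth simply connected domain $\omega\Subset\{(r,z):r>0\}$. Suppose that $B=be_\vartheta$, that $b,d,\mu$ are independent of $\vartheta$, and that $\mu$ is bounded. Then (4.6) holds.

Here $W=V$ consists of the fields in $H_0(\operatorname{div}{=}0)$ whose azimuthal component has zero mean on the meridian sections. Let $a$ be that component of $\varphi\in\mathcal T$. After mollification in $\vartheta$, we may assume $a\in H^2(S^1;L^2(\omega))$. Set $a$ to zero at those $(r,z)$ where $\|a(r,\cdot,z)\|_{H^2(S^1)}>k$ or $0<d-|b|<1/k$. Restore the zero means by adding a term $c_k(\vartheta)\chi_{\{|b|<d/2\}}$. This set has positive measure, since $b\in H^1(\omega)$ has zero mean. The resulting functions $a_k$ tend to $a$ in $H^2(S^1;L^2(\omega))$, and $a_k$ and $\partial_\vartheta a_k$ are bounded for each $k$.

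Let $\mathfrak B$ be Bogovskii's right inverse of the divergence on $\omega$. It maps mean-free $L^s$ functions continuously to $W_0^{1,s}$ for $1<s<\infty$. The fields $a_ke_\vartheta-r^{-1}\mathfrak B\partial_\vartheta a_k$ belong to $\mathcal C$ and converge to a field $\psi$ with azimuthal component $a$. The remainder is meridional, with $r(\varphi-\psi)\in L^2(S^1;H_0(\operatorname{div}{=}0,\omega))$. It is a limit of bounded fields of the same kind, and these belong to $\mathcal C$ because they are pointwise orthogonal to $B$.

## 5. Optimal control

Problem (P) has a global minimizer [7, Lemma 5.1]. For a control $J\in X$ with induction $B$, we write

$$
Q=-\lambda J,\qquad q=\operatorname{curl}Q,\qquad f=B-B_{\rm d}.
$$

The first lemma uses standard arguments in the spirit of [15, 18]. It does not need Assumption 1.2.

**Lemma 5.1.** *Let Assumptions 1.1 and 1.3 hold, and let $J$ be a local minimizer of (P). Then $J\in X$ and*

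$$
\int q\cdot h\le\liminf_{t\downarrow0}\int f\cdot\varphi_t(h)\quad\forall h\in L^2.\tag{5.1}
$$

*Moreover, $q\in T$ and $\int\operatorname{curl}m\cdot q=0$. Finally, $\int(f-Dq)\cdot\psi\ge0$ for all $\psi\in\mathcal K-B$ with $\int\operatorname{curl}m\cdot\psi=0$.*

*Proof.* Moving $J$ toward $J_{\rm sol}$ leaves the state unchanged and lowers the cost unless $J=J_{\rm sol}$. So $J$ is solenoidal. For $h\in H(\operatorname{curl})$, comparison with $J+t\operatorname{curl}h$ gives

$$
0\le\lambda\int J\cdot\operatorname{curl}h+\liminf_{t\downarrow0}\int f\cdot\varphi_t(h).
$$

Applying this to $\pm h$ yields $|\int J\cdot\operatorname{curl}h|\le C\|h\|$ on $H(\operatorname{curl})$. Thus $J$ lies in the domain of the adjoint of $\operatorname{curl}$, which is $H_0(\operatorname{curl})$. Integration by parts gives (5.1) for these $h$, and uniform Lipschitz continuity extends it to $L^2$.

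If $h$ lies in the polar cone of $T$, or if $h=\pm\operatorname{curl}m$, then $\varphi_t(h)=0$ for $t\le1$. By (5.1) and the bipolar theorem, $q\in T$ and $\int\operatorname{curl}m\cdot q=0$.

For $\psi$ as in the last assertion, put $h_t=(F(B+t\psi)-F(B))/t$. Then $\varphi_t(h_t)=\psi$ for $t\le1$, and $h_t\to D\psi$ in $L^2$. Hence $\varphi_t(D\psi)\to\psi$, and (5.1) applies. ∎

### 5.1. Necessary optimality conditions for (P)

**Theorem 5.2.** *Let Assumptions 1.1–1.3 hold, and let $J$ be a local minimizer of (P). Then $J\in X$, and $J,B,\operatorname{curl}m\in H^1$. The unique multiplier $\mu$ of (M) belongs to $L^p$ whenever $1<p<p_0$ and $p\le6$. The adjoint induction satisfies*

$$
q\in\mathcal T,\tag{5.2}
$$

*so that $\int\mu|q|^2<\infty$, $B\cdot q=0$ a.e. on $\{\mu>0\}$, and $B\cdot q\le0$ a.e. on $\{|B|=d\}$. Furthermore,*

$$
\int(D+\mu I)q\cdot\psi\le\int(B-B_{\rm d})\cdot\psi\quad\forall\psi\in\mathcal C\cup\{q\}.\tag{5.3}
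$$

*Finally, there are $\theta_k\in L^\infty$ and curl-free $z_k\in L^2$ such that*

$$
\begin{gathered}
(D+\mu I)q+\theta_kB+z_k\to B-B_{\rm d}\quad\text{in }L^1,\\
\theta_k=0\ \text{ a.e. on }\{|B|<d-1/k\},\qquad\theta_k\le0\ \text{ a.e. on }\{\mu=0\}.
\end{gathered}\tag{5.4}
$$

*Remark 5.3.* The adjoint multiplier in (1.1) is determined by $\operatorname{curl}n=P_V(f-Dq)$. In these terms, (5.3) reads

$$
\int\operatorname{curl}n\cdot q\ge\int\mu|q|^2,\qquad\int\operatorname{curl}n\cdot\psi\ge\int\mu q\cdot\psi\quad\forall\psi\in\mathcal C.
$$

Thus (5.3) implies (1.1). The remaining relations of [7, (5.11)–(5.16)] are the state system, $J=-Q/\lambda$, and the splitting, which can always be met with $\sigma_+=0$. The converse implication fails. The control $J=0$ solves those relations for every $B_{\rm d}$, whereas it satisfies (5.3) only if $P_VB_{\rm d}=0$.

*Proof of Theorem 5.2.* The regularity statements follow from Lemma 5.1, the embeddings $X\subset H^1\subset L^6$, and Theorem 3.2.

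*Step 1 (complementarity).* Let $h=-\min(\mu,1)B$. For $t\le1$, the pair $(B,\mu-t\min(\mu,1))$ satisfies (M) with $H_J+th$ in place of $H_J$. Hence $\varphi_t(h)=0$, and (5.1) gives $\int\min(\mu,1)B\cdot q\ge0$. The integrand is nonpositive because $q\in T$. Therefore $\mu B\cdot q=0$.

*Step 2 (the weighted bound).* For $h\in H(\operatorname{curl})$, choose a cluster point $\varphi$ satisfying (4.2). Then $\|\varphi\|_M^2\le\int M^{-1}h\cdot h$. By (5.1),

$$
\int q\cdot h\le\int f\cdot\varphi\le C\Big(\int M^{-1}h\cdot h\Big)^{1/2}.
$$

The inequality between the outer terms extends to all $h\in L^2$ by density. Taking $h=\chi_{\{\mu\le k\}}Mq$ and letting $k\to\infty$ shows that $q\in W$. This proves (5.2).

For $h\in H(\operatorname{curl})$, inequality (4.2) can be written as $\|\varphi-\frac12\widehat h\|_M\le\frac12\|\widehat h\|_M$. Hence

$$
(q,\widehat h)_M\le(\widehat f,\varphi)_M\le\tfrac12(\widehat f,\widehat h)_M+\tfrac12\|\widehat f\|_M\|\widehat h\|_M.
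$$

By density, $\|q-\frac12\widehat f\|_M\le\frac12\|\widehat f\|_M$. This is (5.3) for $\psi=q$.

*Step 3 (the adjoint inequality).* Let $\psi\in\mathcal C$ and $h\in H(\operatorname{curl})$. By (4.1), every cluster point satisfies $c_0\|\varphi-\psi\|_M\le\|\widehat h-\psi\|_M$. Thus (5.1) gives

$$
(q,\widehat h)_M\le(\widehat f,\psi)_M+c_0^{-1}\|\widehat f\|_M\|\widehat h-\psi\|_M.
$$

Letting $\widehat h\to\psi$ in $W$ completes the proof of (5.3).

*Step 4 (the pointwise form).* Let $\mathcal N_k\subset L^1$ be the convex cone of all fields $\theta B+z$, where $z\in V^\perp$ and $\theta\in L^\infty$ obeys the second line of (5.4). Suppose that $f-Mq\in L^1$ is not in the closure of $\mathcal N_k$. The Hahn–Banach theorem then gives $\psi\in L^\infty$ with

$$
\int\psi\cdot(f-Mq)<0\le\int\psi\cdot u\quad\forall u\in\mathcal N_k.
$$

Varying $z$ shows that $\psi\in V$. Varying $\theta$ shows that $B\cdot\psi=0$ on $\{\mu>0\}$ and $B\cdot\psi\le0$ on $\{d-|B|\le1/k\}$. Elsewhere, $B\cdot\psi\le k\|d\|_\infty\|\psi\|_\infty(d-|B|)$. Hence $\psi\in\mathcal C$, which contradicts (5.3).

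We can therefore choose an element of $\mathcal N_k$ within $L^1$-distance $1/k$ of $f-Mq$. This proves (5.4). ∎

*Example 5.4.* The multiplier can be nonzero at every global minimizer. Let $0\in\Omega$ and $\nu=1$. Choose $B_0\in\operatorname{curl}C_c^\infty(\Omega)$ equal to $(1+x_1^2)e_3$ near $0$, and a smooth positive $d\ge|B_0|$ equal to $|B_0|$ near $0$. Put $B_{\rm d}=B_0+\lambda\operatorname{curl}\operatorname{curl}B_0$. Then $B_0$ minimizes

$$
\Phi(B)=\tfrac12\|B-B_{\rm d}\|^2+\tfrac\lambda2\|\operatorname{curl}B\|^2
$$

over $H(\operatorname{curl})$. So every solenoidal control with $\mu=0$ costs at least $\Phi(B_0)$.

Let $\eta\ge0$ be a nonzero smooth function supported close to $0$. The control $\operatorname{curl}((1+\varepsilon\eta)B_0)$ has induction $B_0$ and cost

$$
\Phi(B_0)-2\lambda\varepsilon\int\eta\,(1+x_1^2)+O(\varepsilon^2).
$$

This is less than $\Phi(B_0)$ for small $\varepsilon>0$.

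### 5.2. Converse statements

**Proposition 5.5.** *Let Assumptions 1.1–1.3 hold, and let $J\in X$ satisfy (4.6), (5.2), and (5.3). Then $\mathcal J'(J;\delta J)$ exists and is nonnegative for every $\delta J\in L^2$.*

*Proof.* Put $h=H_{\delta J}$ and $\varphi=\Pi\widehat h$. Since $\lambda\int J\cdot\delta J=-\int q\cdot h$, Corollary 4.2 gives

$$
\mathcal J'(J;\delta J)=(\widehat f-q,\varphi)_M+(q,\varphi-\widehat h)_M.
$$

The first term is nonnegative by (5.3) and (4.6). The second is nonnegative because $q\in\mathcal T$ and $\widehat h-\varphi$ lies in the polar cone of $\mathcal T$. ∎

**Theorem 5.6.** *Let Assumptions 1.1–1.3 hold. Suppose that $\kappa=0$ and that $\nu(x,d(x))$ is independent of $x$.*

(i) *Every $J\in X$ satisfying (5.2), and hence every local minimizer, has $\mu=0$ and $m=0$.*

(ii) *If $\nu$ is constant, exactly one $J\in X$ satisfies (5.2) and (5.3). It is the only local minimizer of (P), and*

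$$
\mathcal J(J')\ge\mathcal J(J)+\tfrac\lambda4\|J'-J\|^2\quad\forall J'\in L^2.\tag{5.5}
$$

*Proof.* (i) Since $p_0=\infty$, we have $\mu B\in H(\operatorname{curl})$. Put $j=\operatorname{curl}(\mu B)$, so that $J=\operatorname{curl}F(B)+j$. By (3.2) and (5.2),

$$
\|j\|^2\le\int J\cdot j=-\lambda^{-1}\int\mu B\cdot q=0.
$$

Hence $\int\mu|B|^2=\int j\cdot G(J)=0$, so $\mu=0$. As $V\cap L^\infty$ is dense in $V$, (M) then gives $m=0$.

(ii) Let $J$ satisfy (5.2) and (5.3). By (i), $J=\nu\operatorname{curl}B$. Let $J'\in L^2$ have induction $B'$, and put $\psi=B'-B\in\mathcal C\cap H^1$ and $j'=J'_{\rm sol}-\nu\operatorname{curl}B'$. Applying (3.2) to $J'_{\rm sol}$ gives

$$
\|J'\|^2\ge\|J+\nu\operatorname{curl}\psi\|^2+\|j'\|^2+\|J'-J'_{\rm sol}\|^2.
$$

Since $\lambda\int J\cdot\operatorname{curl}\psi=-\int q\cdot\psi$, it follows that

$$
\mathcal J(J')-\mathcal J(J)\ge\int(f-\nu q)\cdot\psi+\frac\lambda2\big(\|\nu\operatorname{curl}\psi\|^2+\|j'\|^2+\|J'-J'_{\rm sol}\|^2\big).
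$$

The integral is nonnegative by (5.3). Moreover, $J'_{\rm sol}-J=\nu\operatorname{curl}\psi+j'$, and this field is orthogonal to $J'-J'_{\rm sol}$. This proves (5.5).

By (5.5), at most one control satisfies (5.2) and (5.3). A global minimizer exists, and by Theorem 5.2 every local minimizer satisfies both conditions. ∎

## References

[1] C. Amrouche, C. Bernardi, M. Dauge, and V. Girault, *Vector potentials in three-dimensional non-smooth domains*, Math. Methods Appl. Sci., 21 (1998), pp. 823–864.

[2] C. Amrouche and N. Seloula, *$L^p$-theory for vector potentials and Sobolev's inequalities for vector fields: Application to the Stokes equations with pressure boundary conditions*, Math. Models Methods Appl. Sci., 23 (2013), pp. 37–92.

[3] A. Azevedo, J. F. Rodrigues, and L. Santos, *Lagrange multipliers for evolution problems with constraints on the derivatives*, St. Petersburg Math. J., 32 (2021), doi:10.1090/spmj/1655.

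[4] A. Azevedo and L. Santos, *Lagrange multipliers and transport densities*, J. Math. Pures Appl., 108 (2017), pp. 592–611.

[5] H. Brezis, *Multiplicateur de Lagrange en torsion élasto-plastique*, Arch. Rational Mech. Anal., 49 (1972), pp. 32–40.

[6] H. Brezis and G. Stampacchia, *Sur la régularité de la solution d'inéquations elliptiques*, Bull. Soc. Math. France, 96 (1968), pp. 153–180.

[7] G. Caselli, M. Hensel, and I. Yousept, *Quasilinear variational inequalities in ferromagnetic shielding: Well-posedness, regularity, and optimal control*, SIAM J. Control Optim., 61 (2023), pp. 2043–2068.

[8] C. Christof and G. Wachsmuth, *Differential sensitivity analysis of variational inequalities with locally Lipschitz continuous solution operators*, Appl. Math. Optim., 81 (2020); arXiv:1711.02720.

[9] C. Christof and G. Wachsmuth, *On second-order optimality conditions for optimal control problems governed by the obstacle problem*, Optimization, 70 (2021); arXiv:1906.09065.

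[10] L. De Pascale, L. C. Evans, and A. Pratelli, *Integral estimates for transport densities*, Bull. London Math. Soc., 36 (2004), pp. 383–395.

[11] R. J. DiPerna and P.-L. Lions, *Ordinary differential equations, transport theory and Sobolev spaces*, Invent. Math., 98 (1989), pp. 511–547.

[12] P. Grisvard, *Elliptic Problems in Nonsmooth Domains*, Pitman, Boston, 1985.

[13] R. Herzog, C. Meyer, and G. Wachsmuth, *B- and strong stationarity for optimal control of static plasticity with hardening*, SIAM J. Optim., 23 (2013), pp. 321–352.

[14] M. Hintermüller and T. Surowiec, *First-order optimality conditions for elliptic mathematical programs with equilibrium constraints via variational analysis*, SIAM J. Optim., 21 (2011), pp. 1561–1593.

[15] F. Mignot, *Contrôle dans les inéquations variationelles elliptiques*, J. Funct. Anal., 22 (1976), pp. 130–185.

[16] F. Mignot and J. P. Puel, *Optimal control in some variational inequalities*, SIAM J. Control Optim., 22 (1984), pp. 466–476.

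[17] J. F. Rodrigues and L. Santos, *Variational and quasi-variational inequalities with gradient type constraints*, arXiv:1809.02059.

[18] G. Wachsmuth, *Strong stationarity for optimization problems with complementarity constraints in absence of polyhedricity*, Set-Valued Var. Anal., 25 (2017), pp. 133–175.

[19] H. Wu and B. Bian, *Global boundedness of the curl for a $p$-curl system in convex domains*, arXiv:1909.00159.
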